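# Collusion by Common Random Numbers: Cartel-Level Prices via No-Swap-Regret Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms with no swap regret are widely regarded as safe: when they randomize independently, they reach competitive prices in standard markets. We study sellers who run such algorithms on their own prices and profits alone, but who turn probabilities into prices with the same uniform random number, by inverse transform sampling. The regret guarantee then forces high prices. We assume smooth demand for substitutes, derived from a consumer surplus function, and wide price ranges. We show that on average over time no joint price increase is profitable at the margin, up to an error of the order of the square root of the price grid's step. Up to such an error, the long-run average price is at least the joint-monopoly price under symmetric linear demand, and average output is at most the monopoly output under logit demand. The number of firms is arbitrary, their algorithms may differ, and bounded demand noise of any size leaves the bounds unchanged. Weaker conclusions hold under external regret.

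## 1. Introduction

Much of online retail is priced by experiment. A program tries a price, records the profit and adjusts. Usually it has no model of the competitors who are doing the same thing.

Hansen, Misra and Pai (2021) discovered that this can raise prices. If competing programs experiment together, each credits to its own price an effect that is due to its rival's. They prove that two identical upper confidence bound (UCB) algorithms end up at the high price when there are two prices and no noise. In their simulations, noise restores competition. They ask which other algorithms can sustain high prices, and how much noise is needed to stop them.

The answers so far have been mostly reassuring. Douglas et al. (2026) show that identical deterministic bandits collude in a prisoner's dilemma, while a broad class of randomized ones do not. Bichler et al. (2026) prove that mean-based algorithms approach competitive prices. In their simulations, high prices are confined to a few sellers running the same algorithm.

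The strongest assurance concerns algorithms with no *swap regret*, which could not have gained by systematically replacing one price with another. They converge to the set of correlated equilibria (Foster and Vohra, 1997), which in standard pricing games means competitive prices (Milgrom and Roberts, 1990; Nisan and Zerah, 2026). Hartline et al. (2024) propose a statistical audit of this property as a basis for regulation.

These guarantees assume that firms randomize independently. In this paper we ask what happens if they use the same random numbers, as they might when their software has the same seed. Nothing else is shared. The firms observe no rival's price, pool no data, and may run different algorithms.

We show that the guarantee is reversed. In smooth markets for substitutes with fine and wide price grids, *every* profile of no-swap-regret algorithms exhausts, on average, the marginal gain from raising prices together (Theorem 1). Under symmetric linear demand, the average price is at least the joint-monopoly price, up to a grid error. Under logit demand with arbitrary qualities and costs, average output is at most the monopoly output, up to a grid error. No convergence is assumed, and the size of the bounded demand shocks plays no role. The theorem also covers sharing by some firms in some periods. For algorithms with only low external regret, such as Exp3, we prove a floor on profits and restrict the prices at which play can settle (Theorem 2).

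The argument of Hansen et al. does not apply here, because firms with different algorithms and different data do not charge the same prices. A given firm's estimate of demand may be biased upward, downward or not at all. We show instead that the biases must *add up*. For a joint price increase, the areas under the firms' perceived demand curves sum to at least the loss of consumer surplus, up to a grid error. Collectively, the firms perceive at least the demand that a cartel faces.

The closest work is Light and Wang (2026). They study sellers who fit linear demand models to correlated price experiments, and obtain convergence to a conjectural variations equilibrium determined by the experimental design. Cooper et al. (2015) and Wu and Zeevi (2026) also analyze particular misspecified least squares rules. Our bound holds for a whole class of algorithms, each of which chooses its own experiments adaptively.

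Other work reaches high prices in different ways. Nisan and Zerah (2026) show that some no-external-regret learners collude. Arunachaleswaran et al. (2025) obtain high prices when one seller optimizes against a learner. Xu et al. (2026) show that audits can miss a deliberate coupling which keeps each firm's price distribution competitive; here, learning moves the distributions themselves. We borrow two older ideas. One is the valuation of an action by the payoff conditional on taking it, as in Spohn's (2003) dependency equilibria. The other is the path independence of consumer surplus (Hotelling, 1938).

Section 2 sets out the model and Section 3 states the results. Section 4 explains the mechanism, Section 5 discusses audits and remedies, and Section 6 concludes. Proofs are in the appendix.

## 2. Shared-Draw Bandits Setup

There are $N\ge2$ single-product firms. Firm $i$ has marginal cost $c_i$ and price range $[\underline p_i,\bar p_i]$, with $\underline p_i>c_i$. It chooses from a finite grid $P_i$ that contains both endpoints and has adjacent points at most $\eta$ apart. For a grid price $k>\underline p_i$, let $\Delta_i(k)$ be the distance to the next lower one. The margin at price $y$ is $m_i(y)=y-c_i$. Expected demand is $D_i(p)$, and expected profit is $\pi_i(p)=m_i(p_i)D_i(p)$.

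**Assumption 1 (substitutes).** On the box of admissible prices, $D_i=-\partial S/\partial p_i$ for a three times continuously differentiable function $S$, and $\partial D_i/\partial p_j\ge0$ for $j\ne i$.

The function $S$ is consumer surplus. The assumption covers logit demand and the linear demand of Hansen et al., which, like them, we do not truncate at zero. Let $L$ be the largest value of $|\partial D_i/\partial p_i|$ over all firms and admissible prices.

**Assumption 2 (wide ranges).** For each $i$, $\ \pi_i(\bar p)<\max_y\pi_i(y,\underline p_{-i})$.

In words, a firm's top price is worse than some other price even when rivals treat the former as favorably, and the latter as unfavorably, as possible.

In period $t$, firm $i$ observes only its own price $p_{i,t}$ and its profit $X_i(p_t,\varepsilon_t)$. The function $X_i$ is bounded, and $\mathbb E X_i(p,\varepsilon_t)=\pi_i(p)$. The shocks $\varepsilon_t$ are identically distributed and independent of the past and of the current random draws. Their effects may be independent or correlated across firms.

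An *algorithm* is a deterministic map from a firm's own past prices and profits to a distribution $\mu_{i,t}$ on $P_i$. The firm samples from it by the inverse transform method. Define

$$F_{i,t}(k)=\sum_{k'<k}\mu_{i,t}(k'),\qquad x_{i,t}(u)=\max\{k\in P_i:F_{i,t}(k)\le u\}.$$

The firm receives a number $U_{i,t}$, uniform on $[0,1)$, and charges $p_{i,t}=x_{i,t}(U_{i,t})$. This number is its only source of randomness.

Before each period the firms are divided into groups, in any way that does not anticipate the coming draws or shocks. Each group receives one fresh, independent uniform number, which all its members use. Let $\Omega_t$ be the matrix whose $(i,j)$ entry is 1 if $i$ and $j$ are in the same group and 0 otherwise. The usual model has $\Omega_t=I$. We say there is a *common draw* if all firms form one group in every period.

We use the standard adversarial notions of regret. An *environment* for a single algorithm produces in each period a vector of rewards $(Y_t(k))_{k\in P_i}$, with entries in a fixed bounded interval containing the range of $X_i$. The vector may be random and may depend on the past. Given the past, the price is drawn from $\mu_{i,t}$ independently of $Y_t$, and the algorithm sees only $Y_t(p_{i,t})$.

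Write $\langle z_t\rangle_T=T^{-1}\sum_{t\le T}z_t$. An algorithm has *no swap regret* if, in every environment and for every map $\sigma:P_i\to P_i$, almost surely

$$\limsup_T\ \langle Y_t(\sigma(p_{i,t}))-Y_t(p_{i,t})\rangle_T\le0 .$$

It has *external regret at most* $r\ge 0$ if the same holds for constant maps $\sigma$, with $r$ in place of 0. For algorithms of the first kind, see Cesa-Bianchi et al. (2006) and Blum and Mansour (2007). The Exp3 family (Auer et al., 2002) is the standard example of the second.

## 3. Main Results

### 3.1. *Competitive and cartel benchmarks*

Both benchmarks can be read from one matrix:

$$\Lambda_{ij}(p)=\frac1{m_i(p_i)}\frac{\partial\pi_i}{\partial p_j}=\frac{\partial D_i}{\partial p_j}+\mathbf 1\{i=j\}\frac{D_i(p)}{m_i(p_i)} .$$

It is symmetric, with nonnegative entries off the diagonal. For any such matrix, the largest eigenvalue $\lambda(\cdot)$ has a nonnegative eigenvector. Hence $\lambda(\Lambda(p))>0$ exactly when some set of firms can raise prices together so that each of them gains to first order.

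At an interior Nash equilibrium the *diagonal* of $\Lambda$ is zero, so $\lambda>0$ as soon as one cross-price effect is positive. At an interior joint-monopoly optimum, $\Lambda$ annihilates the positive vector of margins, so $\lambda=0$. More generally, $\lambda=0$ implies that $p$ is a stationary point of a nonzero, nonnegatively weighted sum of profits. This is the first-order condition of a cartel without side payments.

### 3.2. *No swap regret*

Let $\circ$ denote the entrywise product.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and every firm's algorithm has no swap regret. Then, almost surely,*

$$\limsup_T\ \lambda\big(\langle\Omega_t\circ\Lambda(p_t)\rangle_T\big)\le C\sqrt\eta ,$$

*where $C$ depends only on the demand system, the costs and the price ranges.*

The proof is in appendix section A.2. With independent draws, the theorem bounds only the gain from raising price alone. With a common draw, it bounds the gain from raising prices together. In general, $\Omega_t$ enters where the ownership matrix enters a merger simulation.

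**Corollary 1.** *Let costs be zero and*

$$D_i=\alpha-\beta p_i+\frac{\gamma}{N-1}\sum_{j\ne i}p_j,\qquad \alpha>0,\quad\beta>\gamma>0,$$

*with a common price range satisfying $0<\underline p<\alpha/(\beta-\gamma)\le\bar p$. Suppose all algorithms have no swap regret. Suppose also that, averaged over pairs of firms, draws are shared in a long-run fraction at least $\rho$ of periods. Then the mean price over firms and periods almost surely has lower limit at least*

$$\frac{\alpha}{2\beta-(1+\rho)\gamma+C\sqrt\eta}.$$

As $\eta\to0$, the bound is the Nash price at $\rho=0$ and the joint-monopoly price at $\rho=1$. On a fine enough grid, any positive frequency of sharing raises prices.

**Corollary 2.** *Let $D_i=e^{v_i-p_i}/(1+\sum_je^{v_j-p_j})$, with arbitrary qualities $v_i$ and costs $c_i$, and let the top prices be high enough for Assumption 2. Suppose there is a common draw and all algorithms have no swap regret. Then total output $Q_t=\sum_iD_i(p_t)$ almost surely satisfies*

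$$\limsup_T\langle Q_t\rangle_T\le Q^M+\frac{NC}{Q^M}\sqrt\eta ,$$

*where $Q^M$ is the joint-monopoly output.*

The grid error can be modest. Hansen et al. simulate a duopoly with $\alpha=0.48$, $\beta=0.9$ and $\gamma=0.6$, in which the Nash price is $0.40$ and the monopoly price is $0.80$. Their penny grid stops at $1.00$, which is too low for Assumption 2. If it is extended to $\{0.10,\dots,2.00\}$, any two no-swap-regret algorithms with a common draw have a long-run mean price of at least $0.69$. Appendix section A.3 verifies this, and shows that the monopoly benchmark in Corollary 1 is attained.

### 3.3. *Low external regret*

The next result uses the weaker guarantee and does not need Assumption 2.

**Theorem 2.** *Suppose Assumption 1 holds, there is a common draw, and every algorithm has external regret at most $r$. Fix $\kappa>0$. There is a constant $C'$, depending only on $\kappa$, the demand system, the costs and the price ranges, such that the following hold almost surely.*

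1. *For every grid profile $b$, with $W_i=\sum_{k\in P_i\cap(\underline p_i,b_i]}\Delta_i(k)/m_i(k)$,*
$$\liminf_T\sum_iW_i\big(\langle\pi_i(p_t)\rangle_T+r\big)\ge S(\underline p)-S(b)-\frac{L\eta}2\sum_i(b_i-\underline p_i).$$
2. *Let $p^*$ be a grid profile with each coordinate at least $\kappa$ from both ends of its range. If $\liminf_T\langle\mathbf 1\{p_t=p^*\}\rangle_T\ge1-r$, then $\lambda(\Lambda(p^*))\le C'\sqrt{\eta+r}$.*
3. *If, in addition, every $\mu_{i,t}$ converges to a distribution with full support, then $|\lambda(\Lambda(p^*))|\le C'\sqrt{\eta+r}$.*

The proof is in appendix section A.4. Part (1) needs no convergence, and it is informative when the grid does not reach far below the competitive price. Take the duopoly above with the grid $\{0.40,\dots,1.00\}$, $r=0$ and $b=(1,1)$. The right side is $0.3186$ and $W_i<\ln2.5$. Mean profit per firm therefore exceeds $0.173$, against $0.144$ under competition and $0.192$ under monopoly.

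When $\eta+r$ is small, part (2) rules out settling at an interior Nash equilibrium with a positive cross-price effect. Part (3) supplies an upper bound on prices, which Theorem 1 lacks. If the pattern of experiments also settles, the cartel's first-order condition holds approximately as an equality.

## 4. Theoretical Foundations

Consider two firms with linear demand and a common draw. As $u$ rises, the pair $(x_{1,t}(u),x_{2,t}(u))$ traces an increasing curve, and all experiments lie on it. Suppose firm 1 tries a price higher by $s$ and finds its rival's price higher by $f(s)$. Then firm 2, trying a price higher by $s$, finds its rival's higher by $f^{-1}(s)$.

The algorithms choose $f$, and they may change it every period. But Young's inequality says that, whatever they choose,

$$\int_0^hf(s)\,ds+\int_0^hf^{-1}(s)\,ds\ge h^2 .$$

The right side is the value under exact price matching. Averaged over the two firms and over the size of the increase, rivals appear to match at least one for one. If one firm sees little response, the other sees a great deal.

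Two lemmas make this precise for any number of firms. The first identifies the rewards to which the regret guarantee applies. Let

$$V_{i,t}=\frac{U_{i,t}-F_{i,t}(p_{i,t})}{\mu_{i,t}(p_{i,t})}$$

be the relative position of the draw inside the interval that selected $p_{i,t}$. For $k\in P_i$, define a price profile $q_t^{i,k}$ by moving the draw to the same relative position in the interval for $k$:

- firm $i$ charges $k$;
- each other member $j$ of its group charges $x_{j,t}\big(F_{i,t}(k)+V_{i,t}\,\mu_{i,t}(k)\big)$;
- every firm $j$ outside the group charges $p_{j,t}$.

For $k=p_{i,t}$ this profile is $p_t$. Define *perceived* demand, profit and regret by

$$\hat D_{i,t}(k)=D_i(q^{i,k}_t),\qquad \hat\pi_{i,t}(k)=m_i(k)\hat D_{i,t}(k),$$

$$R_i(T)=\max_\sigma\ \langle\hat\pi_{i,t}(\sigma(p_{i,t}))-\pi_i(p_t)\rangle_T\ \ge 0.$$

**Lemma 1.** *If firm $i$'s algorithm has no swap regret, then $R_i(T)\to0$ almost surely. If it has external regret at most $r$, then almost surely $\limsup_T\langle\hat\pi_{i,t}(k)-\pi_i(p_t)\rangle_T\le r$ for every $k\in P_i$.*

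The second lemma replaces Young's inequality.

**Lemma 2.** *Suppose Assumption 1 holds. Fix a period $t$, one of its groups $G$, and grid profiles $a\le b$ that agree with $p_t$ outside $G$. Suppose that*

$$F_{j,t}(a_j)\le F_{i,t}(k)\quad\text{for all }i,j\in G\text{ and all }k\in P_i\text{ with }k>a_i. \tag{1}$$

*Then*

$$\sum_{i\in G}\ \sum_{k\in P_i\cap(a_i,b_i]}\Delta_i(k)\hat D_{i,t}(k)\ \ge\ S(a)-S(b)-\frac{L\eta}2\sum_{i\in G}(b_i-a_i).$$

Condition (1) holds if there is a $u\in[0,1)$ with $a_j=x_{j,t}(u)$ for all $j\in G$, since then $F_{j,t}(a_j)\le u<F_{i,t}(k)$. In particular it holds for $a=p_t$. It also holds if $a_j=\underline p_j$ for all $j\in G$.

The theorems come from setting the two lemmas against each other. Lemma 1 caps perceived demand at higher prices, since otherwise a firm would regret not charging them. Lemma 2 puts a floor under the total. On a fine grid, the cap and the floor are incompatible at prices from which a joint increase would be profitable.

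## 5. Practical Relevance

Inverse transform sampling over a sorted list is a standard way to draw from a discrete distribution. Sellers could come to share its input through a vendor's random number stream, a seed set from the date, or a common hash of a customer identifier. We have no evidence on how often this happens. The results do have three consequences for policy.

First, a ban on pooling data or monitoring rivals does not close this channel, because the algorithms do neither. Noisy demand does not close it either. The screen for low demand variance suggested by the results of Hansen et al. would therefore not identify these markets.

Second, regret audits depend on independent draws. The usual estimate of the profit from price $k$ is observed profit divided by $\mu_{i,t}(k)$ if $k$ was charged, and zero otherwise. When $\mu_{i,t}(k)>0$, it has the same conditional mean as $\hat\pi_{i,t}(k)$. An audit built on such estimates measures perceived regret. Inequality (2) in the appendix bounds the gain from a joint price increase in terms of perceived regret alone. So a regulator who knows costs, and who enforces low estimated swap regret on firms with a common draw, is enforcing that bound up to sampling error.

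Third, there is a simple remedy: require independent draws. This changes no algorithm's guarantee and restores convergence to correlated equilibrium. Sharing also leaves a trace when firms' logs are compared. Within a group, the intervals of draws that select the posted prices must overlap in every period.

## 6. Conclusion

Correlated experiments can produce cartel-level prices without identical algorithms, symmetric firms or precise data. In smooth markets for substitutes with fine and wide price grids, a common draw and no swap regret are enough.

The results have limits. They require draws that are exactly shared, at least in some periods, and prices listed in the same order. They say nothing against independently seeded algorithms. Theorem 1 also allows prices to overshoot the monopoly level. It would be useful to know which weaker forms of dependence have similar effects, and which no-swap-regret algorithms converge to the cartel's optimum itself.

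## Appendix A

### A.1. *Proofs of the lemmas*

**Proof of Lemma 1.** Condition on the past, including the period-$t$ groups. Given $p_{i,t}=k$, the draw $U_{i,t}$ is uniform on $[F_{i,t}(k),F_{i,t}(k)+\mu_{i,t}(k))$. So $V_{i,t}$ is uniform on $[0,1)$ whatever $k$ is. It follows that $p_{i,t}$ has law $\mu_{i,t}$ and is independent of the triple consisting of $V_{i,t}$, the other groups' draws and $\varepsilon_t$.

Set $Y_t(k)=X_i(q_t^{i,k},\varepsilon_t)$. This vector is a function of the past and of that triple, and $Y_t(p_{i,t})$ is the profit the firm observes. Thus $(Y_t)$ is an environment, and the regret guarantee applies to it.

For each of the finitely many maps $\sigma$, the terms $Y_t(\sigma(p_{i,t}))-\hat\pi_{i,t}(\sigma(p_{i,t}))$ are bounded martingale differences, because $\varepsilon_t$ is independent of the past and the draws. Their averages vanish almost surely. Applying this to $\sigma$ and to the identity map gives both claims. ∎

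**Proof of Lemma 2.** List the pairs $(i,k)$ in the sum in nondecreasing order of $F_{i,t}(k)$, keeping each firm's pairs in increasing order of $k$. Start at $a$, and at the pair $(i,k)$ raise coordinate $i$ by one grid step, to $k$. This path ends at $b$.

Let $z$ be the profile just after the step $(i,k)$, and let $j\ne i$ belong to $G$. We have $F_{j,t}(z_j)\le F_{i,t}(k)$. If $z_j=a_j$ this is condition (1), and otherwise it holds because $(j,z_j)$ came earlier in the list. Hence

$$z_j\le x_{j,t}(F_{i,t}(k))\le (q_t^{i,k})_j .$$

In all other coordinates, $z$ and $q_t^{i,k}$ agree. Since the goods are substitutes, $\hat D_{i,t}(k)\ge D_i(z)$.

During this step, $S$ falls by

$$\int_{k-\Delta_i(k)}^kD_i(y,z_{-i})\,dy\ \le\ \Delta_i(k)D_i(z)+\frac L2\Delta_i(k)^2\ \le\ \Delta_i(k)\Big(\hat D_{i,t}(k)+\frac{L\eta}2\Big).$$

Summing over the steps proves the lemma. ∎

### A.2. *Proof of Theorem 1*

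Constants in $O(\cdot)$ depend only on the demand system, the costs and the price ranges. Fix a sample path and a horizon $T$. We prove that

$$\lambda\big(\langle\Omega_t\circ\Lambda(p_t)\rangle_T\big)\le C\delta,\qquad\text{where }\ \delta=\Big(\eta+\max_iR_i(T)\Big)^{1/2}. \tag{2}$$

The theorem then follows from Lemma 1.

*Step 1: an exact inequality.* Take maps $\phi_i:P_i\to P_i$ with $\phi_i(y)\ge y$, and put

$$w_i(y)=\sum_{k\in P_i\cap(y,\phi_i(y)]}\frac{\Delta_i(k)}{m_i(k)},\qquad h_{i,t}=\phi_i(p_{i,t})-p_{i,t}.$$

Let $h^G_t$ equal $h_t$ on $G$ and zero elsewhere. The perceived gain from replacing $y$ with $k$ is

$$g_i(y,k)=\big\langle\mathbf 1\{p_{i,t}=y\}\,\big(\hat\pi_{i,t}(k)-\pi_i(p_t)\big)\big\rangle_T .$$

We have $R_i(T)=\sum_y\max_kg_i(y,k)$, and each maximum is nonnegative because $g_i(y,y)=0$. Therefore

$$\sum_y\ \sum_{k\in P_i\cap(y,\phi_i(y)]}\frac{\Delta_i(k)}{m_i(k)}\,g_i(y,k)\le R_i(T)\max_yw_i(y).$$

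The left side equals

$$\Big\langle\sum_{k\in P_i\cap(p_{i,t},\,p_{i,t}+h_{i,t}]}\Delta_i(k)\hat D_{i,t}(k)-w_i(p_{i,t})\pi_i(p_t)\Big\rangle_T .$$

Sum over $i$, and apply Lemma 2 to each group in each period, with $a=p_t$ and $b=p_t+h_t^G$. This gives

$$\langle Z_t\rangle_T\le\sum_iR_i(T)\max_yw_i(y), \tag{3}$$

where

$$Z_t=\sum_G\big[S(p_t)-S(p_t+h_t^G)\big]-\sum_iw_i(p_{i,t})\pi_i(p_t)-\frac{L\eta}2\sum_ih_{i,t}.$$

*Step 2: top prices are rare.* By Assumption 2 and continuity, there are $g>0$, $\delta_0\in(0,1]$ and prices $s_i$ such that

$$\pi_i(y',\underline p_{-i})\ge\pi_i(y,\bar p_{-i})+g$$

for all admissible $y,y'$ with $y\ge\bar p_i-\delta_0$ and $|y'-s_i|\le\delta_0$.

Since $\Lambda$ is bounded, (2) holds for a large enough $C$ when $\delta>\delta_0$. So assume $\delta\le\delta_0$. Then $\eta\le\delta^2\le\delta_0$, and some grid price $y'$ lies within $\delta_0$ of $s_i$.

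Profit is nondecreasing in rivals' prices. Replacing a price $y\ge\bar p_i-\delta_0$ with $y'$ therefore has a perceived gain of at least $g$ in every period in which $y$ is charged. Call a period *exceptional* if some firm charges such a price. The fraction of exceptional periods is at most $\sum_iR_i(T)/g=O(\delta^2)$.

*Step 3: expansion.* Fix $d\in[0,1]^N$, and let $\phi_i(y)$ be the largest grid price not exceeding $y+\delta d_i$. Then $0\le h_{i,t}\le\delta$. Dropping the time subscript, Taylor's theorem gives

$$S(p)-S(p+h^G)=\sum_{i\in G}h_iD_i(p)+\frac12\sum_{i,j\in G}h_ih_j\frac{\partial D_i}{\partial p_j}(p)+O(\delta^3).$$

Write $m_i=m_i(p_i)$, which is bounded away from zero. The weight $w_i(p_i)$ is a Riemann sum for $\ln(1+h_i/m_i)$, with error $O(\eta\delta)=O(\delta^3)$. Hence

$$w_i(p_i)\pi_i(p)=h_iD_i(p)-\frac{h_i^2D_i(p)}{2m_i}+O(\delta^3).$$

The first-order terms cancel, leaving

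$$Z_t=\tfrac12h_t^\top\big(\Omega_t\circ\Lambda(p_t)\big)h_t+O(\delta^3).$$

The right side of (3) is $O(\delta^3)$. In periods that are not exceptional, $h_t=\delta d+O(\delta^2)$, so replacing $h_t$ with $\delta d$ changes the quadratic form by $O(\delta^3)$. In exceptional periods the change is $O(\delta^2)$, which contributes $O(\delta^4)$ to the average. Dividing (3) by $\delta^2$ gives

$$d^\top\langle\Omega_t\circ\Lambda(p_t)\rangle_T\,d\le O(\delta),$$

uniformly in $d$. The averaged matrix is symmetric with nonnegative off-diagonal entries, so its largest eigenvalue is attained at a nonnegative unit vector. Taking that vector as $d$ proves (2). ∎

### A.3. *Linear and logit demand*

**Proof of Corollary 1.** Assumption 1 holds because the demand Jacobian is constant and symmetric, with positive off-diagonal entries. Assumption 2 holds because $\pi_i(\bar p)\le0<\pi_i(\underline p)$.

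Let $\rho_t$ be the fraction of pairs that share a draw in period $t$. Using $p_i/p_j+p_j/p_i\ge2$,

$$\frac1N\mathbf 1^\top\big(\Omega_t\circ\Lambda(p_t)\big)\mathbf 1=\frac1N\sum_i\frac{D_i(p_t)}{p_{i,t}}-\beta+\rho_t\gamma\ \ge\ \frac\alpha N\sum_i\frac1{p_{i,t}}-2\beta+(1+\rho_t)\gamma .$$

By Theorem 1, the time average of the left side has upper limit at most $C\sqrt\eta$. This gives the stated bound for the harmonic mean of prices, and hence for the arithmetic mean. ∎

**Proof of Corollary 2.** Here $S=\ln(1+\sum_je^{v_j-p_j})$, and

$$\mathbf 1^\top\Lambda\mathbf 1=\sum_i\frac{D_i}{m_i}-Q(1-Q).$$

Put $A_i=e^{v_i-c_i}$, $A=\sum_iA_i$ and $y_i=e^{-m_i}\in(0,1)$. Then $D_i=(1-Q)A_iy_i$ and $\sum_iA_iy_i=Q/(1-Q)$. The function $y/\ln(1/y)$ is convex on $(0,1)$. Jensen's inequality with weights $A_i/A$ gives

$$\sum_i\frac{D_i}{m_i}\ge\frac Q{M(Q)},\qquad\text{where }\ M(Q)=\ln\frac{A(1-Q)}Q>0 .$$

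Thus $\mathbf 1^\top\Lambda\mathbf 1\ge\Gamma(Q)$, where $\Gamma(Q)=Q\,[1/M(Q)-1+Q]$. This function is convex where $M>0$, since

$$\Gamma''(Q)=\frac1{Q(1-Q)^2M^2}+\frac{2Q(M')^2}{M^3}+2>0 .$$

By Theorem 1 and Jensen's inequality, $\limsup_T\Gamma(\langle Q_t\rangle_T)\le NC\sqrt\eta$.

A joint monopolist sets every margin equal to $1/(1-Q^M)$, so $M(Q^M)=1/(1-Q^M)$. The bracket in $\Gamma$ therefore vanishes at $Q^M$, and its slope is at least 1. For $Q\ge Q^M$ it follows that $\Gamma(Q)\ge Q^M(Q-Q^M)$, which proves the claim. ∎

**The penny grid.** Take the duopoly of Section 3.2, with $\eta=0.01$ and top price $2$. Prices of $1.87$ or more lose money against every rival price, while $0.10$ earns at least $0.045$. As in Step 2, periods with such prices have vanishing frequency.

Apply (3) with $\phi_i(y)=\min(y+J\eta,2)$ and $J=14$. In all remaining periods, direct calculation with $L=\beta$ gives

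$$\frac{Z_t}{\eta^2}=\sum_{s=1}^Js\sum_i\frac{D_i(p_t)}{p_{i,t}+s\eta}-(\beta-\gamma)J^2-\beta J .$$

With $y_i=p_i+s\eta$, we can write $D_i=\alpha+(\beta-\gamma)s\eta-\beta y_i+\gamma y_j$. Since $y_1/y_2+y_2/y_1\ge2$, the inner sum is at least $\sum_if_s(p_{i,t})$, where

$$f_s(y)=\frac{\alpha-(\beta-\gamma)y}{y+s\eta}$$

is convex and decreasing. The mean price $p^{\rm av}_T$ therefore satisfies $2\sum_ssf_s(p^{\rm av}_T)\le71.4+o(1)$.

We have $\sum_ss=105$ and $\sum_ss^2=1015$. Jensen's inequality in $s$ gives

$$2\sum_ssf_s(0.69)\ge\frac{210\times0.273}{0.69+0.0967}>72 .$$

Hence $\liminf_Tp^{\rm av}_T\ge0.69$.

**The monopoly benchmark is attained.** This is the symmetry argument of Hansen et al. In a symmetric market with no noise, let all firms use the same grid, the same no-swap-regret algorithm and a common draw. By induction, their distributions and prices always coincide. Then $\hat\pi_{i,t}(k)\ge\pi_i(k,\dots,k)$ for every $k$. By Lemma 1, the fraction of periods spent at a most profitable common grid price tends to one.

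### A.4. *Proof of Theorem 2*

*Part (1).* Multiply the external regret bound of Lemma 1 by $\Delta_i(k)/m_i(k)$. Sum over $i$ and over $k\in P_i\cap(\underline p_i,b_i]$. Then apply Lemma 2 with $a=\underline p$ in every period.

*Part (2).* Put $\delta=\sqrt{\eta+r}$. Since $\Lambda$ is bounded, in this part and the next we may assume $\delta\le\min(\kappa,1/2)$. The frequency condition and Lemma 1 give

$$\limsup_T\langle\hat\pi_{i,t}(k)\rangle_T\le\pi_i(p^*)+O(r)\quad\text{for all }i,k. \tag{4}$$

Let $a\le b$ be grid profiles with $b_i-a_i\le2\delta$. Suppose $a$ satisfies condition (1) in all but a fraction $r+o(1)$ of periods. Both sides of the inequality in Lemma 2 are $O(\delta)$ in every period, so its time average holds with error $O(\delta r)+o(1)$. Combining it with (4), and replacing Riemann sums by logarithms, yields

$$S(a)-S(b)\le\sum_i\pi_i(p^*)\ln\frac{m_i(b_i)}{m_i(a_i)}+O(\delta^3). \tag{5}$$

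Take $a=p^*$, which satisfies condition (1) whenever $p_t=p^*$. Let $d$ be a nonnegative unit eigenvector for $\lambda(\Lambda(p^*))$, and let $b_i$ be the largest grid price not exceeding $p_i^*+\delta d_i$. Then $h=b-p^*=\delta d+O(\delta^2)$. Expanding (5) as in Step 3 gives $h^\top\Lambda(p^*)h\le O(\delta^3)$. Hence $\lambda(\Lambda(p^*))\le O(\delta)$.

*Part (3).* Let $F_i$ and $x(u)=(x_i(u))_i$ be defined from the limiting distributions. Call $u\in(0,1)$ *regular* if it differs from every $F_i(k)$. For regular $u$, we have $x_{i,t}(u)=x_i(u)$ for all $i$ and all large $t$. So $a=x(u)$ eventually satisfies condition (1) in every period.

Given the past, the probability that $p_t=p^*$ converges to the length of $\{u:x(u)=p^*\}$. By the martingale strong law, applied to each of the finitely many grid profiles, this length is the limiting frequency of $p^*$. It is therefore positive, and $p^*=x(u^*)$ for some regular $u^*$.

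As $u$ decreases from $u^*$ to 0, the profile $x(u)$ descends from $p^*$ to $\underline p$. By full support, each coordinate moves by at most one grid step at a time. Since $\delta\le\kappa$, there is a regular $u<u^*$ for which $h=p^*-x(u)\ge0$ has largest entry in $[\delta,\delta+\eta]$.

Apply (5) with $a=p^*-h$ and $b=p^*$. Expanding about $p^*$,

$$\sum_ih_iD_i-\frac12\sum_{i,j}h_ih_j\frac{\partial D_i}{\partial p_j}\ \le\ \sum_i\Big(h_iD_i+\frac{h_i^2D_i}{2m_i}\Big)+O(\delta^3).$$

That is, $h^\top\Lambda(p^*)h\ge-O(\delta^3)$. Since $h^\top h\ge\delta^2$, we obtain $\lambda(\Lambda(p^*))\ge-O(\delta)$. Together with part (2), this proves the claim. ∎

### A.5. *Robustness*

*Changing demand.* The lemmas and the proof of (2) work period by period. So Theorem 1 also holds, with $\Lambda_t$ in place of $\Lambda$, when the surplus function $S_t$ changes over time in a way that does not anticipate the current draws or shocks. Realized profits must remain uniformly bounded. Assumption 1 must hold with uniformly bounded derivatives, and Assumption 2 with the same comparison prices and the same positive gap in every period. This covers outside sellers with arbitrary strategies and independent randomization, whose prices can be absorbed into $S_t$.

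*Price caps.* Without Assumption 2, Theorem 1 holds with $\Lambda(p_t)$ replaced by $H_t\Lambda(p_t)H_t$, where $H_t=\operatorname{diag}(\bar p_i-p_{i,t})$. To see this, we may assume $\delta\le1$. In Step 3, let $\phi_i(y)$ be the largest grid price not exceeding $y+\delta d_i(\bar p_i-y)$. Then $h_t=\delta H_td+O(\delta^2)$ in every period, and Step 2 is not needed.
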